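# Near-optimal deterministic rates for multiple-source adaptation with bounded convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ source domains, each with a model of loss at most $\epsilon$, a recent Hedge-based algorithm [3] reaches loss $\epsilon+\delta$ on every mixture of the sources after $O(\delta^{-2}\log k)$ rounds of evaluating distribution-weighted ensembles. We determine how far this can be improved. For every fixed, bounded, continuous, nonconstant convex loss, we prove a lower bound on the number of rounds and give an algorithm that matches it up to logarithmic factors. The result concerns deterministic learners that see exact ensemble statistics for at most $k^{1/4}$ weight vectors, with $\delta$ small and $k\ge\delta^{-5}$. The optimal number of rounds is set by the curvature of the loss. It is $\tilde\Theta(\delta^{-1})$ for the absolute and hinge losses, and $\tilde\Theta(\delta^{-1/2})$ for the squared loss and bounded cross-entropy.

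## 1 Introduction

In multiple-source adaptation, a learner combines $k$ pre-trained models into one predictor that must work on an unknown mixture of their domains. Mansour, Mohri and Rostamizadeh [11] proved that a suitable distribution-weighted ensemble does so. Later algorithms [8, 7] search for its weights by difference-of-convex programming, without a global guarantee. The paper [3] obtains one by running Hedge over the sources and averaging the resulting ensembles. After $T$ rounds, its excess loss is $O(\sqrt{\log k/T})$.

That analysis uses convexity only through Jensen's inequality, so it gives every convex loss the same rate. We show that the slack in Jensen's inequality determines the best possible rate. We measure this slack by a function $\omega(\beta)$, the largest amount by which the inequality can fail at a midpoint when the two weights are off by $\beta$. Excess loss of order $\omega(\beta)$ then takes about $1/\beta$ rounds.

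Table 1: Rounds needed for excess loss $\delta$, for small $\delta$ and $k\ge\delta^{-5}$. All losses are taken on bounded ranges. The lower bounds hold for deterministic learners in the model of Section 2 that name at most $k^{1/4}$ weight vectors.

| Loss | Hedge [3] | Our lower bound | Our algorithm |
|---|---|---|---|
| Absolute, hinge | $O(\delta^{-2}\log k)$ | $\Omega(\delta^{-1}\log k)$ | $O(\delta^{-1}\log^4k)$ |
| Squared, cross-entropy | $O(\delta^{-2}\log k)$ | $\Omega(\delta^{-1/2}\log k)$ | $O(\delta^{-1/2}\log^4k)$ |

For the squared loss and bounded cross-entropy, the rate $T^{-1/2}$ can therefore be improved to $T^{-2}$, up to logarithmic factors, and no further in this model. Like Hedge, our algorithm outputs an average of distribution-weighted ensembles and retrains nothing. It needs slightly richer feedback: each source reports two expectations, which reflect the disagreement among the models as well as their loss.

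## 2 Preliminaries

**Problem setup.** There are $k\ge2$ distributions $D_1,\dots,D_k$ on a countable input space, with a common labeling function $f$. We discard points outside all the supports. Predictions lie in a convex set $\mathcal P\subseteq\mathbb R^d$. Write
$$L_i(h)=\mathbb E_{x\sim D_i}\,\ell(h(x),f(x)).$$
We are given models $h_i$ with $L_i(h_i)\le\epsilon$. The *excess loss* of $h$ is $\max_iL_i(h)-\epsilon$. By linearity, this is also its worst excess over all mixtures of the sources.

**Distribution-weighted ensembles.** For $z\in(0,\infty)^k$, put $D_z=\sum_jz_jD_j$. The ensemble of [11] is
$$h_z(x)=\sum_{j=1}^kw_jh_j(x),\qquad w_j=\frac{z_jD_j(x)}{D_z(x)}.\tag{1}$$
As in [7, 3], it can be computed from the domain posterior $D(j\mid x)=D_j(x)/\sum_lD_l(x)$. The *vote* of $z$ at $x$ is the measure on $\mathcal P$ that puts mass $z_jD(j\mid x)$ on $h_j(x)$, with masses on equal predictions added together. The prediction $h_z(x)$ is the mean of the normalized vote.

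**Evaluation rounds.** The learner knows $k$, $\epsilon$ and $\ell$, and accesses the instance as follows.

- In each round it names one or more positive weight vectors.
- Each source $i$ returns the exact joint law, under $x\sim D_i$, of $f(x)$, $h_i(x)$, and the votes of all vectors named so far.
- After $T$ rounds, it outputs a convex combination of ensembles $h_z$. It may name new vectors for this purpose.

We write $N$ for a bound on the total number of vectors named. The feedback includes every $L_i(h_z)$, so the algorithm of [3] is such a learner, with $N=T$.

## 3 Related works

**Multiple-source adaptation.** The existence theorem of [11] applies Brouwer's theorem to a map that multiplies each weight by the loss on its source. Algorithms for the squared loss and cross-entropy appear in [8, 7]. The best global convergence rate that we have found in the literature for these ensembles is that of [3]. None of these papers proves a lower bound on the number of rounds.

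**Faster learning in games.** Extragradient and implicit updates give $1/T$ rates in smooth games [12, 15], and curvature can give $1/T^2$ [14, 1]. The latter results use gradient or best-response steps for the minimizing player. Here that player is confined to the ensembles (1), which need not be best responses.

**Oracle lower bounds.** Klein and Young [9] prove iteration lower bounds for general Dantzig–Wolfe methods. Kornowski and Shamir [10] prove deterministic lower bounds for matrix games. In our problem the oracle is more constrained, because its answers must come from the ensembles of a single adaptation instance.

### 3.1 Technical priors and our contributions

Our lower bound uses a resisting oracle in the sense of [13], together with the basic-solution rounding argument familiar from [4]. The new ingredient is a family of geometric source distributions that can be split repeatedly without changing any previous answer.

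Our algorithm solves an implicit step by a contraction, as does [15]. Its inner loop is a proportional-response iteration analyzed through relative entropy, in the spirit of [17, 5]. Inequality (9) is the quadratic case of entropic independence [2]. The subdivision argument in Appendix A is a form of the quadratic scaling of moduli of convexity (see [16]). We prove both facts directly. The new ingredient is a concave measure of disagreement that absorbs the error of each step, including on sources where the models disagree strongly.

## 4 A Lower Bound from the Curvature of the Loss

We make two assumptions throughout.

**Assumption 1 (Bounded loss):** $\ell$ takes values in $[0,\rho]$.

**Assumption 2 (Convex loss):** $\ell(\cdot,y)$ is convex and continuous for every label $y$.

Assumption 1 is a pointwise bound, as in [8]. The paper [3] bounds only expected losses.

For $\beta\ge0$, define
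$$\omega(\beta)=\sup_{a,b\in\mathcal P,\;y}\Big[\ell\big(\tfrac{a+b}2,y\big)-\big(\tfrac12+\beta\big)\ell(a,y)-\big(\tfrac12-\beta\big)\ell(b,y)\Big].\tag{2}$$
This function is convex, and $0\le\omega(\beta)\le\rho\beta$. For small $\beta$ it behaves as follows.

- **Absolute and hinge losses.** On $[0,1]$ and $[-1,1]$ respectively, the endpoints give $\omega(\beta)=\beta$ and $\omega(\beta)=2\beta$.
- **Squared loss on $[0,1]$.** The bracket is at most $2\beta|a-b|-(a-b)^2/4\le4\beta^2$. It equals $\beta^2$ when $y=1$ and $a=1-b=\frac12+\beta$.
- **Cross-entropy**, with probabilities bounded below by a small constant. Put $\pi=a(y)/(a(y)+b(y))$. The bracket is $\ln2+(\frac12+\beta)\ln\pi+(\frac12-\beta)\ln(1-\pi)$. Its maximum is at $\pi=\frac12+\beta$ and lies in $[2\beta^2,4\beta^2]$.

**Theorem 4.1.** *Let $0<\beta\le\frac14$ and*
$$k\ge4(N+1)(T+1)\,e^{9\beta(T+1)}.$$
*Fix $a,b\in\mathcal P$ and a label $y$, and put $\epsilon=(\frac12+\beta)\ell(a,y)+(\frac12-\beta)\ell(b,y)$. For every deterministic learner that uses $T$ rounds and names at most $N$ vectors, there is an instance with $L_i(h_i)=\epsilon$ for all $i$ on which its output $\bar h$ satisfies*
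$$\max_iL_i(\bar h)\ge\ell\big(\tfrac{a+b}2,y\big).$$
*Taking the supremum over $a,b,y$, the worst-case excess loss is at least $\omega(\beta)$.*

*Proof.* The input space is $\{0,1,2,\dots\}$, and every label is $y$. Divide the sources into classes $0$ and $1$, each of size at least $\lfloor k/2\rfloor$. A model of class $s$ predicts $a$ when $x\equiv s\pmod2$, and $b$ otherwise.

Put $\xi=(1-2\beta)/(1+2\beta)$. Let $P_n$ put mass $\frac12+\beta$ on $n$ and $\frac12-\beta$ on $n+1$. Let $Q_n$ be the geometric distribution $Q_n(x)=(1-\xi)\xi^{x-n}$ on $x\ge n$. Both give probability $\frac12+\beta$ to the parity of $n$, and
$$Q_n=(1-\xi^2)P_n+\xi^2Q_{n+2}.\tag{3}$$
Every source of class $s$ will be a mixture of distributions $P_n,Q_n$ with $n\equiv s\pmod 2$. Hence $L_i(h_i)=\epsilon$ throughout.

**The invariants.** Treat the naming of the output vectors as round $T+1$. We construct instances $I_0,\dots,I_{T+1}$, in which some sources are called *hidden*, such that:

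1. In $I_t$, each hidden source of class $s$ has distribution $Q_{2t+s}$. Every source is a mixture of distributions $P_n$ with $n\le2t-1$ and $Q_n$ with $n\le2t+1$.
2. The answers given in rounds $1,\dots,t$ are correct for $I_t$.
3. In $I_t$, on $\{x\ge2t\}$, the vote of each vector named in those rounds depends only on the parity of $x$.

In $I_0$ all sources are hidden, and the invariants hold.

**The refinement.** Suppose $I_t$ is built and the learner names its vectors for round $t+1$. By invariant 1, on $\{x\ge2t+1\}$ every $D_j(x)$ is a constant multiple of $\xi^x$. The domain posterior is therefore constant there, and every vote depends only on parity there.

For each class $s$, let $H$ be its hidden set and put $n=2t+s$. Consider the vectors $\alpha\in[0,1]^H$ satisfying
$$\sum_{i\in H}z_i\alpha_i=\xi^2\sum_{i\in H}z_i\tag{4}$$
for $z=\mathbf 1$ and for every vector named so far. This polytope contains the constant vector $\xi^2$. Choose one of its vertices, which has at most $N+1$ coordinates strictly between $0$ and $1$. For $i\in H$, replace $D_i$ by
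$$(1-\alpha_i)P_n+\alpha_iQ_{n+2},$$
and keep $i$ hidden exactly when $\alpha_i=1$. This defines $I_{t+1}$, which satisfies invariant 1. We answer round $t+1$ according to $I_{t+1}$.

By (3) and (4), the sum $\sum_{i\in H}z_iD_i$ is unchanged for $z=\mathbf 1$ and for every named $z$. The sources in $H$ share a model, so all named votes are unchanged at every point. This gives invariant 3.

For invariant 2, only the sources whose distributions changed need checking. The tuple they reported in an earlier round is a function of parity on $\{x\ge2t\}$. Their old and new distributions are supported on this set and give parity the same law. Their earlier answers therefore remain correct.

**Hidden sources remain.** Equation (4) with $z=\mathbf 1$ shows that at least $\xi^2|H|-(N+1)$ sources of $H$ stay hidden. By convexity, $\ln(1/\xi)\le4\beta\ln3$ for $\beta\le\frac14$, so $\xi^2\ge e^{-9\beta}$. In $I_{T+1}$, the number of hidden sources in each class is thus at least
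$$e^{-9\beta(T+1)}\lfloor k/2\rfloor-(T+1)(N+1)>0.$$

**The output.** Pick a hidden source $i_s$ of each class $s$. Both are supported on $\{x\ge2T+2\}$. The output vectors have the same votes as in $I_T$, so each of them gives the two classes constant shares on this set. The classes exchange their predictions when the parity changes. Hence $\bar h$ takes one value $g_0$ on the even points of this set and one value $g_1$ on the odd points, with $g_0+g_1=a+b$. By convexity,
$$\frac{L_{i_0}(\bar h)+L_{i_1}(\bar h)}2=\frac{\ell(g_0,y)+\ell(g_1,y)}2\ge\ell\big(\tfrac{a+b}2,y\big).\qquad\square$$

### 4.1 Can a Different Output Help?

For symmetric binary losses, the bound also covers nonlinear ways of combining the ensembles.

**Proposition 4.2.** *Let $\mathcal P\subseteq[0,1]$ be symmetric about $\frac12$, and suppose $\ell(g,0)=\ell(1-g,1)$ for all $g\in\mathcal P$. Then Theorem 4.1, with $y=1$ and $b=1-a$, holds even if $\bar h(x)$ may be any $\mathcal P$-valued function of the named votes at $x$.*

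*Proof.* Let class $0$ always predict $a$ and class $1$ always predict $1-a$. Label even points $1$ and odd points $0$. Each model still has loss $\epsilon$ on its own source. The same construction applies, and the votes in invariant 3 are now constant. So $\bar h$ equals a constant $g$ on the supports of the final hidden sources. Their average loss is $\frac12(\ell(g,1)+\ell(1-g,1))\ge\ell(\frac12,1)$. $\square$

## 5 A Matching Fixed-Point Iteration

Rescale the loss so that $\rho=1$, and fix $\beta\in(0,\frac12]$. At a point $x$, write $\ell_j=\ell(h_j(x),f(x))$. With the weights $w_j$ of (1), define
$$\mu_z=\sum_jw_j\ell_j,\qquad\sigma_z^2=\beta^2+\sum_jw_j(\ell_j-\mu_z)^2,\qquad v_i(z)=\frac{(\ell_i-\mu_z)^2+\sigma_z^2+\beta^2}{2\sigma_z}.$$

Let $c_0$ be a sufficiently small absolute constant, and then let $C_0$ be a sufficiently large one. Set
$$q=\Big\lceil C_0\ln\frac k\beta\Big\rceil,\qquad p=1-\frac1q,\qquad\gamma=\frac{c_0}q,\qquad\theta=\frac{\beta\gamma}4,\qquad M=\Big\lceil\frac1\theta\ln\frac e{\beta^2}\Big\rceil.$$
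The weights lie in the box $\mathcal Z=[1,e^q]^k$. We write $\operatorname{clip}$ for projection onto $[1,e^q]$, and $z^p$ for the coordinatewise power. One round that names $z$ and $z^p$ gives, for every source,
$$U_i(z)=\mathbb E_{D_i}[\mu_z-\beta\sigma_z-\ell_i],\qquad S_i(z)=z_i^{p-1}\,\mathbb E_{D_i}[v_i(z^p)].$$
Here $U_i$ stands in for the excess loss, and $S_i$ measures disagreement. Put $R_i=S_i+\gamma U_i$.

> **Algorithm 1: Disagreement-weighted fixed-point iteration**
>
> **Input:** models $h_1,\dots,h_k$; parameter $\beta$
>
> **Output:** $\bar h=\sum_{t=1}^M\alpha_th_{z^{(t)}}$, where $\alpha_t\propto(1-\theta)^{M-t}$ and $\sum_t\alpha_t=1$
>
> 1. Set $z^{(0)}\leftarrow\mathbf 1$.
> 2. For $t=1,\dots,M$:
>    - Set $z\leftarrow z^{(t-1)}$ and $c\leftarrow(1-2\theta)S(z^{(t-1)})$.
>    - Repeat $12q^2$ times, for all $i$ simultaneously: $z_i\leftarrow\operatorname{clip}\big(z_iR_i(z)/c_i\big)$.
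>    - Set $z^{(t)}\leftarrow z$.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold. For every $k\ge2$ and $\beta\in(0,\frac12]$, Algorithm 1 uses*
$$T=O\big(\beta^{-1}\log^3(k/\beta)\log(1/\beta)\big)$$
*rounds of exact evaluation and names at most $2T+1$ vectors. In the original scale of the loss, its output satisfies*
$$L_i(\bar h)\le L_i(h_i)+9\big(\omega(\beta)+\rho\beta^2\big)\qquad\text{for all }i.$$

We use two lemmas, proved in Appendices A and B. Their implied constants are absolute. Let $\psi(r)=r-1-\ln r$. Integrating its derivative gives
$$\psi(r)\ge\psi(1+|r-1|)\ge\tfrac14\min\{|r-1|,\,|r-1|^2\}.\tag{5}$$

**Lemma 5.2.** *For every $z$ and $x$,*
$$\ell(h_z(x),f(x))\le\mu_z-\beta\sigma_z+9(\omega(\beta)+\beta^2).$$

**Lemma 5.3.** *Let $F(z)=\langle z,S(z)\rangle$. The function $F$ is nondecreasing and homogeneous of degree $p$. For all $z,z^*\in\mathcal Z$:*

*(a) $\beta/e\le S_i(z)\le1/\beta$ and $\beta/6\le R_i(z)\le2/\beta$.*

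*(b) $F(z^*)\le p\langle z^*,S(z)\rangle+(1-p)F(z)$ and $\langle z,R(z)\rangle\le(1-4\theta)F(z)$.*

*(c) If $|z_j/z_j^*-1|\le\tau\le\frac12$ for all $j$, then $R_i(z)\le(1+O(\tau))R_i(z^*)$.*

*(d) The map $z\mapsto(z_iR_i(z))_i$ contracts in the following sense:*
$$\sum_iz_i^*R_i(z^*)\,\psi\Big(\frac{z_iR_i(z)}{z_i^*R_i(z^*)}\Big)\le\Big(1-\frac1{2q}\Big)\sum_iz_i^*R_i(z^*)\,\psi\Big(\frac{z_i}{z_i^*}\Big).$$

*Proof of Theorem 5.1.* The algorithm uses $12q^2M$ rounds, since the first evaluation of stage $t$ also supplies $S(z^{(t-1)})$. We take $C_0$ large enough that $e^q$ exceeds $12k/\beta^2$, $2M$, $ek/(\theta\beta^2)$, and a large constant multiple of $1/\theta$.

**The inner loop converges.** Fix a stage $t$. Its update is a continuous map from $\mathcal Z$ to itself, so it has a fixed point $z^*$ by Brouwer's theorem. Clipping two numbers moves their ratio toward $1$ without crossing it. By Lemma 5.3(d), each update therefore multiplies
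$$\Lambda(z)=\sum_iz_i^*R_i(z^*)\,\psi(z_i/z_i^*)$$
by at most $1-1/(2q)$. Initially $\Lambda\le2ke^{2q}/\beta$. After $12q^2$ updates, part (a) gives
$$\psi\big(z_i^{(t)}/z_i^*\big)\le12k\beta^{-2}e^{-4q}\le e^{-3q}.$$
By (5),
$$\big|z_i^{(t)}/z_i^*-1\big|\le e^{-q}\qquad\text{for all }i.\tag{6}$$

**The fixed point stays below the top of the box.** If $z_i^*>1$, the fixed-point equation implies $c_i\le R_i(z^*)$. If $z_i^*=1$, then $z_i^*c_i\le1/\beta$. With part (b), this gives
$$(1-2\theta)\langle z^*,S(z^{(t-1)})\rangle\le(1-4\theta)F(z^*)+k/\beta.$$
If $F(z^*)>F(z^{(t-1)})$, the first inequality in (b) gives $\langle z^*,S(z^{(t-1)})\rangle\ge F(z^*)$, and then $F(z^*)\le k/(2\theta\beta)$. So in all cases
$$F(z^*)\le\max\Big\{F(z^{(t-1)}),\ \frac k{2\theta\beta}\Big\}.$$
Also $F(z^{(0)})\le k/\beta$, and (6) gives $F(z^{(t)})\le(1+e^{-q})F(z^*)$. Since $(1+e^{-q})^M\le2$, induction shows that $F(z^*)\le k/(\theta\beta)$ in every stage. By (a),
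$$z_i^*\le eF(z^*)/\beta\le ek/(\theta\beta^2)<e^q.$$
The fixed-point equation now implies $R_i(z^*)\le c_i$ for every $i$.

**Telescoping.** By (6) and part (c), $R_i(z^{(t)})\le(1-\theta)S_i(z^{(t-1)})$. Equivalently,
$$\gamma U_i(z^{(t)})\le(1-\theta)S_i(z^{(t-1)})-S_i(z^{(t)}).$$
Multiplying by $(1-\theta)^{M-t}$ and summing over $t$ gives
$$\gamma\sum_{t=1}^M(1-\theta)^{M-t}U_i(z^{(t)})\le(1-\theta)^MS_i(z^{(0)})-S_i(z^{(M)})\le\frac{\beta^2}e\cdot\frac1\beta-\frac\beta e=0.$$
Finally, convexity and Lemma 5.2 yield
$$L_i(\bar h)-L_i(h_i)\le\sum_t\alpha_tU_i(z^{(t)})+9(\omega(\beta)+\beta^2)\le9(\omega(\beta)+\beta^2).$$
Undoing the rescaling proves the theorem. $\square$

The two theorems match for every nonconstant loss.

**Corollary 5.4.** *Fix a loss that satisfies Assumptions 1 and 2 and is nonconstant in the prediction for some label. For sufficiently small $\delta>0$, let $\beta_\delta$ solve $\omega(\beta_\delta)=\delta$, and let $k\ge\delta^{-5}$. Among deterministic learners naming at most $k^{1/4}$ vectors, the least number $T^*$ of rounds that guarantees excess loss at most $\delta$ satisfies*
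$$\frac{\ln k}{36\beta_\delta}-1\;\le\;T^*\;\le\;C_\ell\,\frac{\ln^4k}{\beta_\delta},$$
*where $C_\ell$ depends only on the loss.*

*Proof.* Lemma A.2 gives a constant $C'_\ell$ with $\rho\beta^2\le C'_\ell\,\omega(\beta)$ on $[0,\frac12]$. Thus $\beta_\delta$ is well defined and tends to $0$ with $\delta$. Moreover, $1/\beta_\delta\le\rho/\delta\le\rho k^{1/5}$.

For the upper bound, run Algorithm 1 with $\beta=\beta_\delta/(9+9C'_\ell)$. By convexity of $\omega$, the excess loss is at most $\delta$. The algorithm names $O(k^{1/5}\ln^4k)$ vectors, which is at most $k^{1/4}$ when $\delta$ is small.

For the lower bound, take $\beta=2\beta_\delta$, so that $\omega(\beta)\ge2\delta$. If $T+1\le\ln k/(36\beta_\delta)$, then $e^{9\beta(T+1)}\le\sqrt k$. Also $4(N+1)(T+1)=O(k^{9/20}\ln k)\le\sqrt k$ when $\delta$ is small. Theorem 4.1 then gives an instance with excess loss greater than $\delta$. $\square$

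### 5.1 How Much Can Hedge Gain from Curvature?

If $e^{-\eta\ell(\cdot,y)}$ is concave for every $y$, the standard exp-concavity argument [6] already improves the analysis in [3]. For every positive probability vector $\lambda$,
$$\sum_i\lambda_ie^{\eta(L_i(h_\lambda)-\epsilon)}\le\sum_xe^{\eta\ell(h_\lambda(x),f(x))}\sum_i\lambda_iD_i(x)e^{-\eta\ell_i}\le1.$$
So Hedge with the constant learning rate $\eta$ has excess loss at most $\ln k/(\eta T)$.

No learning rate takes the algorithm of [3] below order $1/T$. To see this, take the squared loss with all labels $0$. Let $D_1$ be concentrated on $x_0$, and let $D_2$ put mass $\frac14$ on $x_0$ and $\frac34$ on $x_1$. Set $h_1\equiv\frac12$, $h_2(x_0)=1$ and $h_2(x_1)=0$, so that $\epsilon=\frac14$. The first Hedge ensemble predicts $\frac35$ at $x_0$, and every later one predicts at least $\frac12$. Their uniform average has excess loss at least $1/(10T)$.

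### 5.2 What Remains Open?

Corollary 5.4 leaves a gap of order $\log^3k$, and its lower bound does not cover randomized learners. The lower bound does cover deterministic learners that see only the losses $L_i(h_z)$, but Algorithm 1 uses more than this. We do not know whether loss feedback alone permits the $T^{-2}$ rate.

## A From two predictions to an ensemble

Fix a label and omit it from the notation. The *midpoint gap* of $a,b$ is
$$g(a,b)=\tfrac12\big(\ell(a)+\ell(b)\big)-\ell\big(\tfrac{a+b}2\big).$$
Definition (2) gives $\omega(\beta)\ge\beta(\ell(b)-\ell(a))-g(a,b)$.

**Lemma A.1.** *Let $\varphi$ be the loss along a segment, parametrized by an interval of length $1$. Suppose its increment over the interval is at least $d_0$, and its secant slopes lie in an interval of length $V$. Then for every integer $n\ge1$,*
$$n\,\omega(\beta)\ge\beta d_0-\frac V{4n}.$$

*Proof.* Cut the interval into $n$ equal pieces. The midpoint gap of a piece is $1/(4n)$ times the difference between the secant slopes on its two halves. These slopes are nondecreasing from left to right, so the gaps sum to at most $V/(4n)$. Apply (2) to each piece and add. $\square$

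**Lemma A.2.** *If the loss is nonconstant in the prediction for some label, there is $c_\ell>0$ such that $\omega(\beta)\ge c_\ell\beta^2$ on $[0,\frac12]$.*

*Proof.* Take a segment whose endpoints have different losses, and shorten it slightly at both ends. By continuity and convexity, the shortened segment, suitably oriented, has $d_0>0$ and $V<\infty$. For $\beta>0$, apply Lemma A.1 with $n=\lceil(V+1)/(\beta d_0)\rceil$. $\square$

*Proof of Lemma 5.2.* Put $W=\omega(\beta)+\beta^2$. Take $a,b$ with $d=\ell(b)-\ell(a)\ge0$ and midpoint gap $g\le1$. On $[-1,1]$, define
$$\varphi(s)=\ell\big(\tfrac{a+b}2+s\tfrac{b-a}2\big),\qquad\chi(s)=\varphi(s)-\varphi(0)-\tfrac{sd}2.$$
The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(\pm1)=g$. Hence $|\chi(s)|\le g|s|$, and its secant slopes on $[-\frac12,\frac12]$ lie in $[-3g,3g]$. Lemma A.1 applies to $\varphi$ on this interval with $d_0=d/2-g$ and $V=6g$. It gives
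$$\beta d\le2nW+2\beta g+3g/n.$$
Choose $n=\lfloor\sqrt{g/W}\rfloor+1$ and use $\beta g\le\sqrt{gW}$ to obtain
$$\beta\,|\ell(a)-\ell(b)|\le2W+7\sqrt{W\,g(a,b)}.\tag{7}$$

Now draw $a,b$ independently from the predictions $h_j(x)$, with probabilities $w_j$. Put $\Gamma=\mu_z-\ell(h_z(x))$. Jensen's inequality gives $\mathbb E\,g(a,b)\le\Gamma$. Also $\mathbb E(\ell(a)-\ell(b))^2=2(\sigma_z^2-\beta^2)$. Taking $L^2$ norms in (7),
$$\beta\sqrt{\sigma_z^2-\beta^2}\le\sqrt2\,W+5\sqrt{W\Gamma}\le8W+\Gamma.$$
Therefore $\beta\sigma_z\le9W+\Gamma$, which is the claim. $\square$

## B Contraction of the inner loop

Fix $x$, abbreviate $D_j=D_j(x)$, and put
$$K_{ij}=\beta^2+\tfrac12(\ell_i-\ell_j)^2,\qquad G(z)=\Big(\sum_{i,j}z_iD_i\,K_{ij}\,z_jD_j\Big)^{1/2}.$$
Expanding the squares shows that
$$G(z)=D_z\sigma_z,\qquad v_i(z)=\frac{\sum_jK_{ij}z_jD_j}{G(z)},\qquad\sum_iz_iD_iv_i(z)=G(z).$$

**Lemma B.1.** *Let $z,z^*$ be positive vectors.*

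*(i) $\max\{\beta,\ \sigma_z/2,\ |\ell_i-\mu_z|\}\le v_i(z)\le1/\beta$.*

*(ii) The function $v_i$ is invariant under scaling of $z$. If $z^*\le z\le Cz^*$, then $G(z)/G(z^*)\in[1,C]$ and $v_i(z)/v_i(z^*)\in[1/C,C]$.*

*(iii) The following inequalities hold:*
$$G(z^*)\le\sum_iz_i^*D_iv_i(z),\tag{8}$$
$$\sum_iz_i^*D_iv_i(z^*)\ln\frac{v_i(z)}{v_i(z^*)}\ge0.\tag{9}$$

*Proof.* The lower bounds in (i) follow from the definition of $v_i$ and the AM–GM inequality. The upper bound uses $K_{ij}\le1$ and $\sigma_z\ge\beta$. Part (ii) holds because $K$ has positive entries.

For probability vectors $w,w'$,
$$(w-w')^\top K(w-w')=-\Big(\sum_j(w_j-w_j')\ell_j\Big)^2\le0.$$
Hence $w^\top Kw'\ge\sqrt{(w^\top Kw)(w'^\top Kw')}$. By homogeneity, this is (8).

Apply (8) with $z^*$ replaced by the vector $z_i'=z_i^*v_i(z^*)/v_i(z)$. This gives $G(z')\le G(z^*)$, or equivalently
$$\sum_{i,j}\nu_{ij}\,\frac{v_i(z^*)v_j(z^*)}{v_i(z)v_j(z)}\le1,\qquad\nu_{ij}=\frac{z_i^*D_iK_{ij}z_j^*D_j}{G(z^*)^2}.$$
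The probability distribution $\nu$ has both marginals equal to $z_i^*D_iv_i(z^*)/G(z^*)$. Jensen's inequality for the logarithm now gives (9). $\square$

For $z\in\mathcal Z$ we have $z^p\le z\le ez^p$. Define
$$s_i(z)=z_i^{p-1}v_i(z^p),\qquad\zeta_i(z)=\frac{\mu_z-\beta\sigma_z-\ell_i}{s_i(z)},$$
so that $R_i=\mathbb E_{D_i}[s_i(1+\gamma\zeta_i)]$. Given $z,z^*\in\mathcal Z$, put
$$r_j=\frac{z_j}{z_j^*},\qquad m_j=z_j^*D_js_j(z^*),\qquad\kappa=\frac{\sum_jm_j|r_j-1|}{\sum_jm_j}.$$

**Lemma B.2.** *For $z,z^*\in\mathcal Z$, we have $|\zeta_i(z)|\le15$ and*
$$\Delta_i:=|\zeta_i(z)-\zeta_i(z^*)|=O\big(\min\{1,\ \kappa+|r_i-1|\}\big).$$

*Proof.* By Lemma B.1, the numerator of $\zeta_i(z)$ is at most $2v_i(z)$ in absolute value, and $s_i(z)\ge e^{-2}v_i(z)$. This proves the first bound. For the second, we may therefore assume that $\kappa$ is below a small absolute constant.

For any positive vectors $u,u^*$, define
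$$\kappa(u,u^*)=\frac1{G(u^*)}\sum_ju_j^*D_jv_j(u^*)\,\Big|\frac{u_j}{u_j^*}-1\Big|.$$
We claim that if $\kappa'=\kappa(u,u^*)$ is sufficiently small, then
$$|\mu_u-\mu_{u^*}|+|\sigma_u-\sigma_{u^*}|=O(\kappa'\sigma_{u^*}),\qquad v_i(u)=(1+O(\kappa'))\,v_i(u^*).\tag{10}$$

Let $w^*$ be the weights (1) of $u^*$, and put $t_j=(\ell_j-\mu_{u^*})/\sigma_{u^*}$. For $n=0,1,2$, consider the moments
$$J_n=\sum_jw_j^*\frac{u_j}{u_j^*}t_j^n,\qquad J_n^*=\sum_jw_j^*t_j^n.$$
Since $v_j(u^*)/\sigma_{u^*}\ge(1+t_j^2)/2$, we have $|J_n-J_n^*|\le2\kappa'$. Moreover $J_0^*=1$, $J_1^*=0$, $0\le J_2^*\le1$, and
$$\frac{\mu_u-\mu_{u^*}}{\sigma_{u^*}}=\frac{J_1}{J_0},\qquad\frac{\sigma_u^2}{\sigma_{u^*}^2}=1+\frac{J_2}{J_0}-J_2^*-\frac{J_1^2}{J_0^2}.$$
This proves the first part of (10). It follows that $(\ell_i-\mu_u)^2$ differs from $(\ell_i-\mu_{u^*})^2$ by $O(\kappa')\big((\ell_i-\mu_{u^*})^2+\sigma_{u^*}^2\big)$. The definition of $v_i$ then gives the second part.

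Since $|r^p-1|\le|r-1|$, we have $\kappa(z^p,(z^*)^p)\le\kappa$. Lemma B.1(ii) gives $\kappa(z,z^*)\le e^2\kappa$. So (10) applies to both pairs. Consider the three factors in
$$\zeta_i(z)=z_i^{1-p}\cdot(\mu_z-\beta\sigma_z-\ell_i)\cdot\frac1{v_i(z^p)}.$$
From $z^*$ to $z$, the first stays in $[1,e]$ and changes by at most $e|r_i-1|$. The second changes by $O(\kappa\sigma_{z^*})$, which is $O(\kappa)\,v_i((z^*)^p)$ by Lemma B.1. The third changes by a factor $1+O(\kappa)$. Together with $|\zeta_i|\le15$, these estimates prove the lemma. $\square$

*Proof of Lemma 5.3.* Take $c_0\le1/120$. Writing $G_x$ to show the dependence on $x$, we have $F(z)=\sum_xG_x(z^p)$. This is nondecreasing and homogeneous of degree $p$. Parts (a) and (c) follow directly from Lemmas B.1(i), B.1(ii) and B.2.

For (b), apply (8) to $(z^*)^p$ and $z^p$, sum over $x$, and use weighted AM–GM:
$$F(z^*)\le\sum_i(z_i^*)^pz_i^{1-p}S_i(z)\le p\langle z^*,S(z)\rangle+(1-p)F(z).$$
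Also $\sum_iz_iD_i(\mu_z-\ell_i)=0$ at every point. Hence
$$\langle z,U(z)\rangle=-\beta\sum_xG_x(z)\le-\beta F(z),$$
which gives the second inequality in (b), since $\beta\gamma=4\theta$.

For (d), fix $x$ and write
$$A_i=\frac{z_is_i(z)}{z_i^*s_i(z^*)}=r_i^p\,\frac{v_i(z^p)}{v_i((z^*)^p)},\qquad B_i=\frac{1+\gamma\zeta_i(z)}{1+\gamma\zeta_i(z^*)},\qquad\Psi=\sum_im_i\psi(r_i).$$
Inequality (8) gives $\sum_im_iA_i=G(z^p)\le\sum_im_ir_i^p$. Inequality (9) gives $\sum_im_i\ln A_i\ge\sum_im_i\ln r_i^p$. Since $r^p-1\le p(r-1)$,
$$\sum_im_i\psi(A_i)\le\sum_im_i\psi(r_i^p)\le p\,\Psi.\tag{11}$$

By Lemma B.2 and (5), $\Delta_i^2=O(\psi(1+\kappa)+\psi(r_i))$. By Jensen's inequality and (5), $\psi(1+\kappa)\sum_im_i\le\Psi$. Therefore
$$\sum_im_i\Delta_i^2=O(\Psi).\tag{12}$$

Next, $|B_i-1|\le2\gamma\Delta_i\le\frac12$, so $\psi(B_i)\le(B_i-1)^2\le4\gamma^2\Delta_i^2$. We also have $|A_i-1|\Delta_i=O(\psi(A_i)+\Delta_i^2)$. This follows from (5), using AM–GM when $|A_i-1|\le1$ and $\Delta_i\le30$ otherwise. Thus
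$$\psi(A_iB_i)=\psi(A_i)+\psi(B_i)+(A_i-1)(B_i-1)\le(1+O(\gamma))\psi(A_i)+O(\gamma)\Delta_i^2.$$

The weights $m_i'=m_i(1+\gamma\zeta_i(z^*))$ lie within a factor $1\pm15\gamma$ of $m_i$. Combining the last inequality with (11) and (12),
$$\sum_im_i'\,\psi(A_iB_i)\le(p+O(\gamma))\sum_im_i'\,\psi(r_i).$$
For sufficiently small $c_0$, the factor on the right is at most $1-1/(2q)$.

Finally, sum over $x$. For each $i$,
$$\sum_xm_i'=z_i^*R_i(z^*),\qquad\sum_xm_i'A_iB_i=z_iR_i(z).$$
Jensen's inequality for the convex function $\psi$ gives (d). $\square$
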